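# Time Limits of Asynchronous Price Coordination of Mixed-Integer Linear Subsystems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Asynchronous Lagrangian relaxation is meant to spare fast subsystems from waiting for slow ones. This article asks how much waiting can be avoided by any method. The Lagrangian dual of a system of $I$ mixed-integer linear programming (MILP) subsystems is considered. Each subsystem sees $d$ bounded prices, and one exact solve of subproblem $i$ takes time at most $\tau_i$. The coupling is convex and known to a coordinator, whose own computing time is not counted. A randomized method is developed that reaches accuracy $\varepsilon$ after solving every subproblem only $N=\mathrm{poly}(d,\log(I/\varepsilon))$ times. It takes time at most $N\|\tau\|_1$, and at most $N\|\tau\|_2$ if the bounds $\tau_i$ are known. Lower bounds are then proven for all randomized coordinators, with $d=O(\log I)$. If solving times depend on prices and their bounds are unknown, time $\|\tau\|_p\,\mathrm{polylog}(I)$ cannot be guaranteed for any $p>1$, so the exponent 1 of sequential coordination is optimal. If the times are known, $\|\tau\|_3$ is necessary up to a logarithmic factor. In particular, $I$ equally fast subsystems can require $\Omega(I^{1/3})$ rounds, even when arbitrary messages of polynomial total length are allowed. The gap between the exponents 2 and 3 remains open.**

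***Note to Practitioners*—When each machine or part is involved in few prices, the number of times it must solve its subproblem can be kept almost independent of the size of the factory. The elapsed time cannot, because information may have to pass through many subsystems in turn. Reliable bounds on solving times provably help. These are worst-case statements about the dual problem, and no numerical testing is reported.**

***Index Terms*— Asynchronous algorithms, Lagrangian relaxation, lower bounds, mixed-integer linear programming (MILP), uncertain solving times.**

## I. Introduction

Large scheduling and assignment problems are often solved by attaching prices to coupling constraints and letting each subsystem optimize on its own. If all subproblems must be solved before the prices change, the slowest subsystem sets the pace. Bragin, Yan, and Luh [1] remove this barrier by updating the multipliers whenever a solution arrives. Their setting has three characteristic features: messages are limited to prices and solutions, subsystems differ in speed, and solving times are uncertain.

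The result of [1] concerns convergence. The motivation, however, concerns time, and it suggests a natural ideal. Suppose that every subsystem is involved in only a few prices. If each one needs only a few solves and none has to wait, the whole system should be coordinated in about the time $\|\tau\|_\infty=\max_i\tau_i$. Solving one subproblem at a time would instead cost about $\|\tau\|_1=\sum_i\tau_i$.

In this article, the first half of this ideal is achieved and the second half is shown to be unattainable. A method is developed in which every subsystem solves its subproblem only polylogarithmically many times, provided that it sees polylogarithmically many prices. With known solving times, the method takes about $\|\tau\|_2$, and no method can guarantee much less than $\|\tau\|_3$. With unknown, price-dependent solving times, no exponent $p>1$ can be guaranteed at all.

The main difficulty is in the lower bounds. It is easy to hide a solution of a subproblem, so that it appears only at special prices and then reveals the special prices for the next subproblem. But a hidden solution leaves slack at most other prices. By convexity, this slack can be exploited to approach the optimum geometrically without following the chain to its end. The construction given here spreads each link of the chain over several subsystems. These are selected by Reed–Solomon codes on nested time scales, so that wrong prices collect very little slack.

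Earlier work is reviewed in Section II. The Main Theorem is stated and proven in Section III, and two examples are given in Section IV.

## II. Literature Review

### A. Surrogate and Asynchronous Lagrangian Relaxation

Surrogate methods [2], [3] update multipliers without solving all subproblems. Asynchronous updates have been studied for incremental subgradient methods [4], for surrogate Lagrangian relaxation [1], and for level bundle methods [5]. These works address the convergence of particular methods and do not bound the time needed by all methods. The model of a known coupling function together with black-box subsystems is that of [6].

### B. Sums of Low-Dimensional Functions

Dong *et al.* [7] minimize a sum of $I$ convex functions of $d$ variables each with $\tilde O(Id)$ subgradient queries. The queries are sequential, and the bound is on their total number. Interior-point methods need $\tilde O(\sqrt{Id})$ synchronous iterations, each with $\mathrm{poly}(d)$ queries per function (see the discussion in [7]). For unequal speeds this gives time about $\sqrt I\,\|\tau\|_\infty$.

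The method of Section III-C uses the entropic barrier [8] and the exponential error potential of robust interior-point methods [9], [10]. Weighted central paths [11] and multiplicative reweighting [12] are also established ideas. What is added is a choice of weights that bounds the number of solves of each subsystem and gives the time $\|\tau\|_2$.

### C. Lower Bounds

Chains of hidden directions go back to Nemirovski [13]. They give $\tilde\Omega(\sqrt m)$ parallel rounds for one function of $m$ variables [14], and they underlie the finite-sum bounds of [15]. These constructions need high-dimensional components and give only polylogarithmic round bounds when $d=O(\log I)$. Time bounds for workers of unequal speed are known for stochastic gradient oracles [16]. Pointer chasing [17] is used below for arbitrary messages, and the nesting of time scales resembles constructions of tree codes [18].

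## III. Time Needed for Price Coordination

### A. MILP System With Distributed Subsystems

Subsystem $i$ has a nonempty compact mixed-integer set $X_i$, a linear cost $f_i$, and a linear resource usage $g_i:X_i\to\mathbb R^d$. The system problem is

$$\min_{x_i\in X_i}\ \sum_{i=1}^I f_i(x_i)+f_0\big(g_1(x_1),\ldots,g_I(x_I)\big) \tag{1}$$

where $f_0$ is a finite convex function known to the coordinator. Its Lagrangian dual is to maximize

$$q(\lambda)=q_0(\lambda)+\sum_{i=1}^I q_i(\lambda_i),\qquad q_i(\lambda_i)=\min_{x_i\in X_i}\{f_i(x_i)+\lambda_i^Tg_i(x_i)\}. \tag{2}$$

Here $q_0=-f_0^*$ is the negative of the convex conjugate of $f_0$, and its domain is denoted by $\Lambda$. Multipliers are *$\varepsilon$-optimal* if $q(\lambda)\ge\max q-\varepsilon$.

Coupling constraints $\sum_iA_ig_i(x_i)=0$, whose multipliers $\pi$ range over a known compact convex set $\Pi$, correspond to $f_0(g)=\max_{\pi\in\Pi}\pi^T\sum_iA_ig_i$. The number of these constraints is arbitrary.

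*Assumption 1 (Scaling):* $\Lambda\subseteq[-1,1]^{Id}$, and $\|g_i(x_i)\|_1\le2$ on $X_i$.

*Assumption 2 (Finite Times):* Each subsystem handles one request at a time. On receiving any $\lambda_i\in\mathbb R^d$, it returns the cost and usage of an optimal solution in (2). The round-trip time may depend on $\lambda_i$ and is at most $\tau_i$. The coordinator's own computations take no time.

### B. Statement of the Result

A random system is said to *need time $T$* if every randomized coordinator that stops before time $T$ returns 1-optimal multipliers with probability less than $1/2$. The coordinator may know the distribution of the system. Let $\tau_{(1)}\ge\cdots\ge\tau_{(I)}$ be the sorted times.

**Main Theorem:** Under Assumptions 1 and 2, the following hold for an absolute constant $c$.

1) *Method.* Let $\varepsilon,\delta\in(0,1]$, let $\hat\tau_i>0$ be arbitrary guesses of the times, and put $N=c\,[d\ln(3I/(\varepsilon\delta))]^c$. With probability at least $1-\delta$, the method of Section III-C returns $\varepsilon$-optimal multipliers, solves each subproblem at most $N$ times, and stops by time
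$$N\min\Big\{\|\tau\|_1,\ \|\hat\tau\|_2\max_i\frac{\tau_i}{\hat\tau_i}\Big\}.$$

2) *Unknown times.* For every $p>1$ there is $c_p>0$ such that, for infinitely many $I$, some random system with $d\le c\ln I$ and price-dependent solving times needs time $I^{c_p}\|\tau\|_p$. The coordinator may know the sorted list of the $\tau_i$, but not their assignment to subsystems.

3) *Known times.* For every $I\ge2$ and every positive vector $\tau$, some random system with $d\le c\ln I$, in which each solve of subproblem $i$ takes exactly $\tau_i$, needs time
$$\frac1c\max_k k^{1/3}\tau_{(k)}\ \ge\ \frac{\|\tau\|_3}{c\,(1+\ln I)^{1/3}}.$$

4) *Arbitrary messages.* Let the subsystems, each knowing only its own data, exchange arbitrary messages with the coordinator in synchronous rounds. For every $C\ge1$ and infinitely many $I$, there is a family of systems with $d=O_C(\log I)$ with the following property. Every protocol that returns 1-optimal multipliers with probability at least $2/3$ on each system of the family, and in which the subsystems send at most $I^C$ bits in total, takes $\Omega_C(I^{1/3})$ rounds. □

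### C. Distributed and Asynchronous Coordination Method

Write $h=-q_0$ and $\phi_i=-q_i$. The coordinator maintains multipliers $\lambda$, a vector $y$ with $-y\in\partial h(\lambda)$, and temperatures $\mu_i>0$. These define on $[-2,2]^d$ the log-concave densities

$$\pi_i\propto e^{-V_i},\qquad V_i(u)=\big(\phi_i(u)-y_i^Tu\big)/\mu_i \tag{3}$$

with means $m_i$ and covariances $C_i$. The aim is to keep $\lambda_i$ near $m_i$ while the temperatures fall. One solve of subproblem $i$ evaluates $V_i$ at one point.

Put $\|a\|_i=(a^TC_ia)^{1/2}$ and $\|v\|_i^*=(v^TC_i^{-1}v)^{1/2}$. An estimate $(\hat m_i,\hat C_i)$ is *$\beta$-accurate* if $\|\hat m_i-m_i\|_i^*\le\beta$ and $(1-\beta)C_i\preceq\hat C_i\preceq(1+\beta)C_i$. The norms defined by the estimate $\hat C_i$ currently in use are written $|\cdot|_i$ and $|\cdot|_i^*$.

Four known facts about log-concave densities on $\mathbb R^d$ are used.

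- (F1) $\operatorname{Var}_{\pi_i}(V_i)\le d$ [19].
- (F2) The fourth moment of a centered linear form is at most an absolute constant times its squared variance [20].
- (F3) If $\|u-m_i\|_i^*\le1/9$, then $V_i(u)\le\min V_i+O(d)$ [20, Th. 5.14].
- (F4) Given a $1/20$-accurate estimate, a $\beta$-accurate one can be computed with probability $1-\zeta$ from $\mathrm{poly}(d,1/\beta,\ln(1/\zeta))$ evaluations of $V_i$. The given estimate supplies a rounding and a starting point for hit-and-run sampling, and empirical moments are returned [20], [21].

*Parameters:* Fix a small absolute constant $\eta$ and then a large one $A$. Constants hidden in $O(\cdot)$ depend on neither. Let

$$\kappa=\frac{A\ln(2I)}\eta,\quad \beta=\frac\eta\kappa,\quad E=\ln\frac{AdI}{\beta\varepsilon},\quad K=\frac{A\sqrt d\,(E+1)}\eta$$

$$M=1+\big(K\ln(4I)+\sqrt d\,(E+1)\big)/\beta.$$

Let $S$ be the number of evaluations in (F4) for $\zeta=\delta/(IM)$. Subsystem $i$ has a weight $w_i$, which starts at $w_i^0=\hat\tau_i^2+\|\hat\tau\|_2^2/I$. Put $W_0=\sum_iw_i^0=2\|\hat\tau\|_2^2$, so that $w_i^0\ge W_0/(2I)$, and let

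$$\sigma=\frac{\beta}{2S\sqrt{W_0}},\qquad\gamma=\frac\sigma{A\sqrt d},\qquad\Delta=S\min_i\sqrt{w_i^0}.$$

The method has a virtual clock $t$ that advances in steps of length $\Delta$. The temperatures are $\mu_i=8Iw_ie^{-\gamma t}/(\beta W_0)$.

*Initialization:* Let $\Phi(\theta)=\ln\int_{[-2,2]^d}e^{\theta^Tu}du$. Take $\lambda$ to minimize $h(\lambda)+\sum_i\mu_i\Phi^*(\lambda_i)$, and set $y_i=\mu_i\nabla\Phi^*(\lambda_i)$. Then $-y\in\partial h(\lambda)$, and $\lambda_i$ is the mean of (3) with $\phi_i$ replaced by zero. The mean and covariance of this known density form the first estimate.

*Update of Multipliers:* Define the priorities $r_i=\exp(\kappa|\lambda_i-\hat m_i|_i^*)$ and put $Z=(\sum_iw_ir_i^2)^{1/2}$. Let $v_i$ point from $\lambda_i$ toward $\hat m_i$ (in any direction if they coincide), with

$$|v_i|_i^*=\sigma\sqrt{W_0}\,r_i/Z. \tag{4}$$

One step computes

$$\lambda^+=\arg\min_{\lambda'}\ h(\lambda')+\sum_i\Big(y_i^T\lambda_i'+\frac{\mu_i}2\big(|\lambda_i'-\lambda_i-\Delta v_i|_i^*\big)^2\Big)$$

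and defines $a_i$ and $y_i^+$ by

$$\lambda_i^+-\lambda_i=\Delta(\hat C_ia_i+v_i),\qquad y_i^+-y_i=\Delta\mu_ia_i. \tag{5}$$

The optimality condition for $\lambda^+$ is $-y^+\in\partial h(\lambda^+)$. The weight $w_i$ is then multiplied by $\exp(\Delta|a_i|_i/K)$, and a *counter* of subsystem $i$ is increased by $\Delta(|a_i|_i+\gamma\sqrt d)$.

*Requests to Subsystems:* A new estimate of the current $\pi_i$ is requested at time zero, and again whenever the counter has gained at least $\beta$ since the previous request. At each later request, the previously requested estimate is first put into use, and the coordinator waits for it if necessary. Estimates for different subsystems are computed concurrently.

*Stopping Criterion:* The method returns $\lambda$ at the first step with $\gamma t\ge E$. Since $\gamma\Delta\le1$, the bound $\gamma t\le E+1$ holds throughout.

### D. Proof of the Main Theorem

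The proof has three steps. The method is analyzed in Step 1 (Propositions 1–3). In Step 2, systems are constructed whose near-optimal multipliers identify the end of a hidden path (Proposition 4). In Step 3, it is shown that the path can be uncovered only one link at a time (Proposition 5), and the four parts are deduced.

***Step 1 (Analysis of the Method):*** Within a step, $\lambda$, $y$, $\ln w_i$, and the counters are interpolated linearly in $t$.

*Proposition 1 (Speeds and Weights):* In every step,

$$\sum_iw_i|a_i|_i^2\le\sigma^2W_0. \tag{6}$$

Moreover, $\sum_iw_i\le2W_0$ throughout. The counter of subsystem $i$ grows at rate at most $\beta/(S\sqrt{w_i^0})$, and at most $M$ estimates are requested from this subsystem.

*Proof:* Monotonicity of $\partial h$ gives $\sum_i(\lambda_i^+-\lambda_i)^T(y_i^+-y_i)\le0$. Since $\mu_i$ is proportional to $w_i$, (5) yields

$$\sum_iw_i|a_i|_i^2\le\sum_iw_i|a_i|_i\,|v_i|_i^*.$$

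By (4), $\sum_iw_i(|v_i|_i^*)^2=\sigma^2W_0$, so (6) follows from the Cauchy–Schwarz inequality.

Weights never decrease. Hence each of $|a_i|_i$, $|v_i|_i^*$, and $\gamma\sqrt d$ is at most $\beta/(2S\sqrt{w_i^0})$. This gives the rate. In particular, a counter gains at most $\beta$ in one step.

By (6), $\sum_iw_i|a_i|_i\le\sigma\sum_iw_i$. One step therefore multiplies $\sum_iw_i$ by at most $1+2\sigma\Delta/K$. Since $\sigma t/K\le\eta$, the sum stays below $e^{2\eta}W_0\le2W_0$. Consequently,

$$\int|a_i|_i\,dt=K\ln(w_i/w_i^0)\le K\ln(4I).$$

The counter thus never exceeds $K\ln(4I)+\sqrt d(E+1)$, which bounds the number of requests by $M$. □

*Proposition 2 (Freshness of Estimates):* With probability at least $1-\delta$, every estimate is $O(\beta)$-accurate for the current $\pi_i$ throughout its use.

*Proof:* Let $V_i$ vary with velocity $\dot V_i$, and put $s_i^2=\operatorname{Var}(\dot V_i)$. Differentiation under the integral gives

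$$\dot m_i=-\operatorname{Cov}(u,\dot V_i),\qquad \dot C_i=-\mathbb E\big[(u-m_i)(u-m_i)^T(\dot V_i-\mathbb E\dot V_i)\big].$$

By the Cauchy–Schwarz inequality and (F2),

$$\|\dot m_i\|_i^*\le s_i,\qquad -O(s_i)C_i\preceq\dot C_i\preceq O(s_i)C_i. \tag{7}$$

Initially $\mu_i\ge4/\beta$, and $|\phi_i(u)-\phi_i(0)|\le4$ on the box. Applying (7) while $\phi_i$ is switched on linearly shows that the first estimate is $O(\beta)$-accurate.

During the run,

$$\dot V_i=\varrho_iV_i-\dot y_i^Tu/\mu_i,\qquad\varrho_i=-\dot\mu_i/\mu_i=\gamma-|a_i|_i/K. \tag{8}$$

Within a step, $\mu_i$ changes by a factor $1+O(\beta)$. As long as $\hat C_i$ is within a factor of two of $C_i$, (F1) and $K\ge\sqrt d/\eta$ give

$$s_i=O\big(|a_i|_i+\gamma\sqrt d\big). \tag{9}$$

Between the request for an estimate and the end of its use, the counter gains at most $4\beta$. By (7), (9), and induction over time, an estimate that is $\beta$-accurate for the density it was requested for is $O(\beta)$-accurate until it is replaced. In particular, it is an admissible input to (F4) for the next request. A union bound over at most $IM$ requests completes the proof. □

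*Proposition 3 (Tracking):* On the event of Proposition 2, $\theta_i:=\|\lambda_i-m_i\|_i^*\le\eta$ for all $i$ and $t$.

*Proof:* Initially $\theta_i=O(\beta)$. Consider the run up to the first time at which some $\theta_i$ equals $\eta$. By (5) and (8),

$$\frac d{dt}(\lambda_i-m_i)=v_i+\big(\hat C_i-(1+O(\beta))C_i\big)a_i+\varrho_i\operatorname{Cov}(u,V_i).$$

The second term has norm $O(\beta)|a_i|_i$. By (F1), the third has norm at most $\gamma\sqrt d+\eta|a_i|_i$. By (7) and (9), the change of the norm itself contributes $O(\eta)(|a_i|_i+\gamma\sqrt d)$ to $\dot\theta_i$.

Throughout a step, $\lambda_i-m_i$ is within $O(\beta)$ of the vector $\lambda_i-\hat m_i$ that was used to define $v_i$, and $\beta\ll\eta$. Hence, for almost all $t$,

$$\dot\theta_i\le\chi_i|v_i|_i^*+O(\eta)|a_i|_i+O(\sigma/A) \tag{10}$$

where $\chi_i=-1/2$ if $\theta_i\ge\eta/4$, and $\chi_i=2$ otherwise.

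Define the Lyapunov function $\Gamma=\sum_iw_ie^{\kappa\theta_i}$. Since $\kappa\beta=\eta$ is small, its $i$th term stays within a factor of two of the value of $w_ir_i$ at the start of the step.

Suppose that $\Gamma\ge W_0e^{\kappa\eta/2}$. By the Cauchy–Schwarz inequality,

$$Z^2\ge\frac{(\Gamma/2)^2}{2W_0}\ge\frac{W_0e^{\kappa\eta}}8.$$

The indices with $\theta_i<\eta/4$ contribute at most $8W_0e^{\kappa\eta/2}$ to $Z^2$. For large $A$, this is at most $Z^2/100$. By (4), the terms $\chi_i|v_i|_i^*$ in (10) therefore contribute at most $-\sigma\sqrt{W_0}Z/5$ to $\dot\Gamma/\kappa$.

By (6) and the Cauchy–Schwarz inequality, the remaining terms of (10) and the growth $\dot w_i/w_i\le\eta|a_i|_i$ together contribute $O(\eta+1/A)\,\sigma\sqrt{W_0}Z$. Thus $\dot\Gamma<0$.

Initially $\Gamma\le2W_0$, so $\Gamma\le W_0e^{\kappa\eta/2}$ throughout. Since $w_i\ge W_0/(2I)$, it follows that $\theta_i\le\eta/2+\eta/A<\eta$. The value $\eta$ is never reached. □

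***Step 2 (Systems With a Hidden Path):*** Fix integers $b\ge1$, $R\ge2$, and $\nu\ge2b+6$. Put

$$L=R^b,\qquad J=20\nu bR$$

and choose a prime $P$ with $JR^{b-1}\le P\le2JR^{b-1}$.

*Symbols:* Let $\mathcal A$ be the set of the $P^\nu$ polynomials of degree less than $\nu$ over $\mathbb F_P$. Put $n=\lceil300\ln|\mathcal A|\rceil$. By Hoeffding's inequality and a union bound, there are vectors $u_\omega\in\{\pm1\}^n$, $\omega\in\mathcal A$, with

$$|u_\omega^Tu_{\omega'}|\le n/8\qquad(\omega\ne\omega'). \tag{11}$$

A vector $z\in\mathbb R^n$ *matches* $\omega$ if $u_\omega^Tz>n\|z\|_\infty/2$. If $z$ matches $l\ge1$ symbols, summing their inequalities and using (11) gives $ln/2<\sqrt n\,(ln+l^2n/8)^{1/2}$. Hence **every vector matches fewer than eight symbols**.

*Time Scales:* The integers $k=0,\ldots,L-1$ are called *links*. For $1\le\ell\le b+1$, they are partitioned into consecutive *level-$\ell$ intervals* of length $R^{\ell-1}$. Let $k[\ell]$ be the first link of the level-$\ell$ interval containing $k$, so that $k[1]=k$.

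Each link has *slots* $s=1,\ldots,J$. Choose points $\xi_{k,s}\in\mathbb F_P$ that are distinct over all pairs $(k,s)$ within each level-$b$ interval.

*Subsystems and Coupling:* There is one subsystem for each link $k$, slot $s$, and *address* in $\mathbb F_P^b$. Thus

$$I=LJP^b,\qquad d=2n+1.$$

The prices of a subsystem are written $(\rho,z,z')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$.

A *path* is a sequence $\alpha=(\alpha_0,\ldots,\alpha_L)$ of symbols with $\alpha_0=0$. In slot $(k,s)$, it *visits* the subsystem with address

$$\big(\alpha_{k[1]}(\xi_{k,s}),\ldots,\alpha_{k[b]}(\xi_{k,s})\big).$$

The vector $\lambda(\alpha)$ gives each visited subsystem of link $k$ the prices $(1,u_{\alpha_k},u_{\alpha_{k+1}})$, and all other subsystems the prices zero. Let $\Lambda$ be the convex hull of these vectors, and let $f_0$ be its support function, so that $q_0=0$ on $\Lambda$.

The function $f_0$ is the length of a longest path in a layered graph whose nodes record $k$ and the symbols $\alpha_{k[\ell]}$. For fixed $b$ and $\nu$, it is therefore the value of a linear program of polynomial size.

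*Hidden Solutions:* A secret path $\alpha^*$ is drawn uniformly, and the $JL$ subsystems that it visits are called *active*. Every subsystem chooses one of finitely many usage vectors at zero cost, which is an MILP. An inactive subsystem has the $4n+1$ choices for which

$$-q_i=\max\{0,\ \|z\|_\infty-\rho,\ \|z'\|_\infty-\rho\}. \tag{12}$$

An active subsystem of link $k$ has one more choice, which adds to this maximum the linear function

$$H_k(\rho,z,z')=\frac{u_{\alpha_k^*}^Tz}{n}-\frac{u_{\alpha^*_{k+1}}^Tz'}{4n}-\frac{3\rho}4. \tag{13}$$

Assumption 1 holds. Also $q\le0$ on $\Lambda$ and $q(\lambda(\alpha^*))=0$, so $\max q=0$.

*Proposition 4 (Near-Optimal Multipliers Reveal the Last Symbol):* Let $\lambda$ be 1-optimal, and let $\bar z$ be the sum of the components $z'$ over all addresses of slot $(L-1,1)$. Then

$$\|\bar z\|_\infty\le1,\qquad u_{\alpha_L^*}^T\bar z>n/2,\qquad u_\omega^T\bar z<n/2\quad(\omega\neq\alpha_L^*).$$

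*Proof:* Write $\lambda=\mathbb E\lambda(\alpha)$ for a random path $\alpha$, with $\alpha^*$ fixed. For $k<L$, let $G_k$ be the event that $\alpha_{k[\ell]}=\alpha^*_{k[\ell]}$ for all $\ell\le b$. Let $G_L$ be the event $\alpha_L=\alpha_L^*$. Put

$$l_k=\Pr\big(G_k,\ \alpha_{k+1}\ne\alpha^*_{k+1}\big),\qquad \bar l=\sum_{k<L}l_k.$$

The event $G_0$ always holds. Moreover, $G_k$ and $\alpha_{k+1}=\alpha_{k+1}^*$ together imply $G_{k+1}$, because $(k+1)[\ell]$ is either $k[\ell]$ or $k+1$. Hence

$$\Pr(G_k,\ \text{not }G_{k'})\le l_k+\cdots+l_{k'-1}\qquad(k<k'). \tag{14}$$

For a level-$\ell$ interval $B$ with $\ell\le b$ and first link $a$, let $F_B$ be the event that

$$\alpha_a\ne\alpha_a^*\quad\text{and}\quad\alpha_{a[\ell']}=\alpha^*_{a[\ell']}\ \text{ for all }\ell<\ell'\le b.$$

These events have three properties.

*(i)* If $G_k$ fails, then $F_B$ holds for some interval $B$ containing $k$. It suffices to take the highest level with a wrong symbol.

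*(ii)* On $F_B$, the path $\alpha$ visits fewer than $\nu$ active subsystems among the links of $B$. Indeed, each such visit is a distinct root $\xi_{k,s}$ of the nonzero polynomial $\alpha_a-\alpha_a^*$.

*(iii)* On $F_B$, the event $G_{a[\ell+1]}$ holds and $G_a$ fails. By (14), $\Pr(F_B)$ is at most the sum of $l_k$ over the level-$(\ell+1)$ interval containing $B$. That interval contains $R$ intervals of level $\ell$. Summing over all intervals of the $b$ levels gives

$$\sum_B\Pr(F_B)\le bR\,\bar l. \tag{15}$$

Now sum (13), evaluated at $\lambda(\alpha)$, over all active subsystems. On $G_k$, all $J$ active subsystems of link $k$ are visited. Each contributes zero if $\alpha_{k+1}=\alpha_{k+1}^*$, and at least $1/4-1/32>1/5$ otherwise, by (11). Any other visit contributes at least $-2$, and an unvisited subsystem contributes zero.

Taking expectations and using the linearity of (13), properties (i) and (ii), and (15),

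$$1\ge-q(\lambda)\ge\frac J5\,\bar l-2\nu\sum_B\Pr(F_B)\ge\Big(\frac J5-2\nu bR\Big)\bar l=\frac J{10}\,\bar l.$$

Since $J\ge160$, (14) gives $\Pr(\alpha_L\ne\alpha_L^*)\le\bar l\le1/16$. Finally, $\bar z=\mathbb Eu_{\alpha_L}$, and the three claims follow from (11). □

***Step 3 (One Link per Unit of Time):*** A request to an active subsystem of link $k$ is called *critical* if its component $z$ matches $\alpha_k^*$.

For any other request to that subsystem, put $\bar\rho=\max\{\rho,\|z\|_\infty,\|z'\|_\infty\}$. Then

$$H_k\le\frac{\bar\rho}2+\frac{\bar\rho}4-\frac{3\rho}4\le\bar\rho-\rho$$

and the right-hand side equals (12). Ties can thus be broken so that a noncritical request receives exactly the answer of an inactive subsystem.

*Proposition 5:* Suppose that every critical request takes time at least one. Suppose also that the duration of a request depends only on the subsystem and on whether the request is critical, and that at most $Q$ requests can be issued before time $L$. Then multipliers returned before time $L$ are 1-optimal with probability at most $8(Q+1)/|\mathcal A|$.

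*Proof:* Fix the coordinator's random choices. Define a comparison run as follows: a request issued during $[k,k+1)$ to a subsystem of a link $k'>k$ is treated as noncritical.

In this run, everything that the coordinator observes before time $k+1$ is determined by $\alpha_1^*,\ldots,\alpha_k^*$. Indeed, whether a request to link $k'$ is critical depends only on $\alpha_0^*,\ldots,\alpha_{k'}^*$. If it is treated as critical, it was issued at time $k'$ or later. Its answer depends in addition only on $\alpha^*_{k'+1}$, and arrives at time $k'+1$ or later.

Consequently, a request issued during $[k,k+1)$ to a link $k'>k$ is independent of $\alpha_{k'}^*$. It matches this symbol with probability less than $8/|\mathcal A|$. Similarly, the vector $\bar z$ formed from an output given before time $L$ matches $\alpha_L^*$ with probability less than $8/|\mathcal A|$.

If none of these at most $Q+1$ matches occurs, the real run coincides with the comparison run. By Proposition 4, its output is then not 1-optimal. □

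*Proof of the Main Theorem:*

*Part 1.* Let $\lambda^*$ maximize $q$. At termination, Proposition 3 and (F3) give

$$\phi_i(\lambda_i)-y_i^T\lambda_i\le\phi_i(\lambda_i^*)-y_i^T\lambda_i^*+O(d\mu_i).$$

Also $h(\lambda)\le h(\lambda^*)+y^T(\lambda^*-\lambda)$, because $-y\in\partial h(\lambda)$. Adding these inequalities yields

$$q(\lambda^*)-q(\lambda)\le O\Big(d\sum_i\mu_i\Big)\le O\big(dIe^{-E}/\beta\big)\le\varepsilon.$$

By Proposition 1, each subproblem is solved at most $MS\le N$ times. The coordinator waits only while some subsystem is working, so the elapsed time is at most $N\|\tau\|_1$.

Let $\psi=\max_i\tau_i/\hat\tau_i$. By Proposition 1, consecutive requests for estimates from subsystem $i$ are at least $S\hat\tau_i$ apart in virtual time. An estimate takes real time at most $\psi S\hat\tau_i$. By induction, virtual time $t$ is reached by real time $\psi t$. The final virtual time is at most $(E+1)/\gamma\le N\|\hat\tau\|_2$.

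*Part 2.* Choose $b$ with $1+1/b<p$, take $\nu=2b+6$, and let $R$ be large. Since $\nu\le8b$ and $P^b\le I$, it follows that $d=O(\ln I)$.

Let critical requests take time 1 and all other requests take time $1/I$. Then $\tau_i=1$ for the $JL$ active subsystems and $\tau_i=1/I$ for the others, so the sorted list of times is not random.

Because $L\le P$ and $I\le P^{b+2}$, the number of requests satisfies

$$Q+1\le I(IL+1)+1\le3P^{2b+5}.$$

By Proposition 5, the success probability before time $L$ is at most $24/P<1/2$. The system therefore needs time $L=R^b$. On the other hand,

$$\|\tau\|_p\le(JL+1)^{1/p}=O_b\big(R^{(b+1)/p}\big),\qquad I=O_b\big(R^{b(b+2)}\big).$$

Since $(b+1)/p<b$, the claim follows.

*Part 3.* Let $k$ attain the maximum, and put $R=\lfloor(k/51200)^{1/3}\rfloor$.

If $R\ge2$, use Step 2 with $b=1$ and $\nu=8$. This requires $LJP\le51200R^3\le k$ subsystems, which are chosen among the $k$ slowest. The others receive a single choice with zero usage and can be ignored. With $\tau_{(k)}$ as the unit of time, the bound on $Q$ from Part 2 remains valid. By Proposition 5, the system needs time $R\tau_{(k)}$.

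If $R<2$, then $k^{1/3}<75$, and it suffices to force one solve of the slowest subproblem. Give that subsystem a single usage vector, equal to twice a uniformly random coordinate vector of $\mathbb R^5$. Let its prices range over the unit simplex. Without its answer, the success probability is at most $2/5$.

The stated inequality follows from $\|\tau\|_3^3\le\big(\max_kk\,\tau_{(k)}^3\big)\sum_{k\le I}1/k$.

*Part 4.* The following pointer-chasing bound is used [17]. Two players each hold a map of an $m$-element set into itself, and the two maps are applied alternately to a fixed starting element. A public-coin protocol that finds the $L$th iterate with probability at least $2/3$, using at most $L-2$ alternating messages, sends $\Omega(m/L^2-L\log m)$ bits.

Use Step 2 with $b=1$, $\nu=\lceil3C\rceil+8$, and large $R$. Then $I\le P^3$, $L=\Theta_C(I^{1/3})$, and $d=O_C(\log I)$. Let the two maps act on $\mathcal A$. Write $\Psi_k$ for the first map when $k$ is even and for the second when $k$ is odd.

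Give the subsystem with link $k$, slot $s$, and address $a$ the choices in (12). For every $\omega$ with $\omega(\xi_{k,s})=a$, also give it the choice (13) with $(\alpha_k^*,\alpha_{k+1}^*)$ replaced by $(\omega,\Psi_k(\omega))$. Define $\alpha^*$ by $\alpha^*_{k+1}=\Psi_k(\alpha_k^*)$.

At $\lambda(\alpha^*)$, a choice with $\omega\ne\alpha_k^*$ has value at most $1/8+1/4-3/4<0$ in a visited subsystem, and value zero in an unvisited one. Thus $\max q=0$ still holds. The additional choices only decrease $q$, so Proposition 4 applies, and 1-optimal multipliers determine $\alpha_L^*$.

One player can simulate the subsystems of the even links and the other those of the odd links, while both simulate the coordinator. A protocol with at most $L/2$ rounds then gives at most $L/2+1\le L-2$ alternating messages. Their total length is $O(I^C+IL)=O(P^{3C}+P^4)$. This contradicts the pointer-chasing bound, because $m/L^2\ge P^{\nu-2}$. □

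### E. Scope of the Results

*Messages:* The method sends different prices to different subsystems and uses exact subproblem values. The lower bounds allow both. They therefore also apply to methods that broadcast a single price vector, including that of [1].

*Constants:* The polynomial in $d$ in Part 1 comes from sampling and has not been optimized. For large $d$, the total query count of [7] is smaller.

*Remaining Gap:* Parts 1 and 2 determine the best exponent for unknown times when $d=O(\log I)$. For known times, Parts 1 and 3 only place it between 2 and 3.

## IV. Analytical Examples

*Example 1 (A Few Slow Subsystems):* Let $k$ subsystems have $\tau_i=1$, let the others have $\tau_i=1/I$, and let $d=O(\log I)$. Polylogarithmic factors are ignored.

A synchronous interior-point method has the guarantee $\sqrt I$. If the slow subsystems are known, Part 1 gives time $\sqrt k$, and Part 3 shows that $k^{1/3}$ can be necessary. If they are unknown, equal guesses in Part 1 give time $\min\{k,\sqrt I\}$. By the proof of Part 2, time $\Omega_b(k^{b/(b+1)})$ can then be necessary for any fixed $b$, with $I$ polynomial in $k$.

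*Example 2 (One Price per Subsystem):* Some lower limit on $d$ is needed in Parts 2 and 3, because the ideal time is attainable when $d=1$.

At the current multipliers, let each subsystem evaluate $\phi_i$ at $\lambda_i$ and at the points $\lambda_i\pm2^j$ with $\zeta\le2^j\le2$, where $\zeta$ is the largest power of two not exceeding $\varepsilon/(8I)$. Let $\check\phi_i\ge\phi_i$ be the piecewise linear interpolant. For $\zeta\le|t|\le2$, there is a grid offset between $t/2$ and $t$. Convexity, together with the Lipschitz bound for $|t|<\zeta$, gives

$$\check\phi_i(\lambda_i+t/2)\le\tfrac12\big(\phi_i(\lambda_i)+\phi_i(\lambda_i+t)\big)+2\zeta\qquad(|t|\le2).$$

Minimizing $h+\sum_i\check\phi_i$ therefore halves the error, up to an additive $2I\zeta$. Starting from a minimizer of $h$, whose error is at most $4I$, $\varepsilon$-optimal multipliers are obtained in time $O(\|\tau\|_\infty\log^2(2I/\varepsilon))$.

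## V. Conclusion

For subsystems that see polylogarithmically many prices, the number of solves per subsystem can be kept polylogarithmic, but the waiting cannot. Known solving times permit coordination in time about $\|\tau\|_2$ and can require about $\|\tau\|_3$. Unknown, price-dependent times rule out every exponent above that of sequential coordination. The exact exponent for known times, and in particular whether equally fast subsystems need about $I^{1/3}$ or $I^{1/2}$ rounds or something in between, remains to be determined.
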